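# The Iteration Complexity of Density-Matrix Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

How long does it take to train a density-matrix policy? Ho recently replaced softmax policy improvement by a matrix softmax map, and proved that this map never lowers value, even for a non-diagonal value operator. In the diagonal case the resulting algorithm is natural policy gradient. It reaches accuracy $\varepsilon$ in a number of iterations polynomial in the horizon. We show that this guarantee fails beyond the diagonal, and we determine by how much. With $k$ base actions, horizon $H$ and step size $\beta$, the worst-case number of iterations is $\Theta_k\big(k^H(1+1/\beta)/\varepsilon\big)$ for all large $H$ and small $\varepsilon$. The result holds for every $k\ge2$ and every $\beta>0$. The hard environments have $O(kH)$ states and diagonal rewards, and always playing the first action is optimal in them. Their transitions make the optimal action inherit the weight of the worst action, once in every layer. The upper bound follows from an inequality for ordered products of matrix exponentials. By contrast, the update based on matrix relative entropy needs only polynomially many iterations in every environment.

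## 1 Introduction

Softmax policy iteration multiplies the probability of each action by the exponential of its current value. The method is also known as natural policy gradient, and it has two basic properties. Values never decrease, and the error after $t$ iterations is $O(1/t)$. The constant is polynomial in the horizon, logarithmic in the number of actions, and independent of the number of states [1, 3].

Ho [11] extends this method to policies that store a density matrix $\rho$ at each state. The improvement step becomes $\rho\mapsto e^{\beta Q/2}\rho\,e^{\beta Q/2}$, followed by normalization. The algorithm is called density-matrix policy iteration (DMPI). Ho proves that the step improves value for every symmetric $Q$, and observes that the coherent case then needs no separate argument. The same paper introduces multi-step environments in which an action is a unit vector. There the value operator is non-diagonal and changes during training. No convergence rate is given.

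So the first property of softmax policy iteration carries over. This paper asks how much of the second one does. Our answer has three parts.

- **DMPI can need exponentially many iterations.** For every step size, there is an environment with at most $9k-8$ states per layer on which DMPI needs $c_k\,k^H(1+1/\beta)/\varepsilon$ iterations (Theorem 4.1). Evaluation is exact and the initial policy is $I/k$. With a discount factor $\gamma$ near one, even the $1/t$ rate fails. The number of iterations can then grow like $\varepsilon^{-\log k/\log(1/\gamma)}$ (Corollary 4.2).
- **The lower bound is tight.** DMPI never needs more than $k^{H-1}(8+2\beta^{-1}\log k)/\varepsilon$ iterations (Theorem 3.3). The two bounds differ by a factor that depends only on $k$.
- **The cost comes from the update.** Regularizing toward the current policy with matrix relative entropy gives a second extension of softmax. It keeps the classical rate in every environment (Proposition 3.4). This part adapts a standard argument. Together with the lower bound, it separates exponentially two updates that agree on every ordinary Markov decision process (MDP).

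All proofs are in the appendix.

## 2 Background: blended actions and two matrix updates

All matrices are real and $k\ge2$. A density matrix is a positive semidefinite $k\times k$ matrix of trace one. We write $\mathbf e_i$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The model below is that of [11, Proposition 5.11], with layers numbered by the steps that remain.

**Definition 2.1 (Environment).** An environment has a terminal state of value zero and finitely many other states, arranged in layers $1,\dots,H$. At state $s$ the agent picks a unit vector $\mathbf x\in\mathbb R^k$. Its expected reward is $\mathbf x^\top O_s\mathbf x$, where $O_s$ is symmetric and $\|O_s\|\le1$. It moves to $s'$ with probability $\mathbf x^\top M_{s'}(s)\mathbf x$, where $M_{s'}(s)\succeq0$ and $\sum_{s'}M_{s'}(s)=I$. Every successor of a state in layer $h$ is terminal or lies in layer $h-1$.

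A policy matters only through the matrices $\rho_s=\mathbb E[\mathbf x\mathbf x^\top]$. Its value satisfies
$$V^\rho(s)=\operatorname{Tr}(\rho_sO_s^\rho),\qquad O_s^\rho=O_s+\sum_{s'}V^\rho(s')M_{s'}(s).\tag{1}$$
The optimal value is $V^\star(s)=\lambda_{\max}(O_s^\star)$, where $O_s^\star$ is built from $V^\star$ in the same way. If all the matrices $O_s$ and $M_{s'}(s)$ are diagonal, this is an ordinary MDP with $k$ actions.

**Definition 2.2 (Two updates).** Fix $\beta>0$ and start from $\rho^0_s=I/k$. Write $V^t$ and $O^t_s$ for the quantities in (1) at iteration $t$. At every state, *DMPI* sets
$$\rho_s^{t+1}\propto e^{\beta O_s^t/2}\,\rho_s^t\,e^{\beta O_s^t/2}.$$
The *relative-entropy update* sets $\rho_s^{t+1}\propto\exp(\log\rho_s^t+\beta O_s^t)$.

The first update is Algorithm 2 of [11], with the diagonal action-value operator replaced by $O^t_s$. Ho identifies this matrix as its non-diagonal counterpart. The second update is the optimum of [11, Corollary 5.4], with the current policy as the reference.

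The *error* of a state is $\operatorname{err}_t(s)=V^\star(s)-V^t(s)$. Under either update, the iterates at a state depend only on that state and on lower layers. So we can build an environment from the bottom up without disturbing what is already built.

## 3 Upper bounds: where the factor $k$ enters

We begin with the property that the two updates share.

**Lemma 3.1 (Monotonicity).** *Under either update, $V^t(s)\le V^{t+1}(s)$ and $O^t_s\preceq O_s^{t+1}\preceq O_s^\star$ for all $s$ and $t$.*

The DMPI iterate is proportional to $\Phi\Phi^\top$, where $\Phi$ is the ordered product of the factors $e^{\beta O^t_s/2}$. The classical analysis would now add the exponents. That step is invalid, because the factors need not commute. Monotonicity supplies a substitute.

**Lemma 3.2 (Ordered products).** *Let $A_0\preceq\dots\preceq A_{T-1}\preceq A$ be symmetric, and let $\Phi=e^{A_{T-1}/2}\cdots e^{A_0/2}$. Then*
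$$\log\|\Phi\|_F^2\ \ge\ T\lambda_{\max}(A)-\sum_{t<T}\operatorname{Tr}(A-A_t).$$

For commuting matrices, the trace could be replaced by the operator norm. The difference matters because the transition matrices of a state sum to $I$, which has norm $1$ and trace $k$.

**Theorem 3.3 (Upper bound for DMPI).** *In every environment and at every state, DMPI satisfies*
$$(t+1)\operatorname{err}_t(s)\ \le\ \sum_{u\ge0}\operatorname{err}_u(s)\ \le\ k^{H-1}\Big(8+\frac{2\log k}{\beta}\Big).$$

**Proposition 3.4 (Upper bound for the relative-entropy update).** *In every environment and at every state, the relative-entropy update satisfies*
$$(t+1)\operatorname{err}_t(s)\ \le\ H(H+1)+\frac{H\log k}{\beta}.$$

On an ordinary MDP the two updates coincide, so the second bound also holds for DMPI there. The next section shows that in general the first bound is the true one.

## 4 Beyond commuting updates: a matching lower bound

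### 4.1 The main result

**Theorem 4.1 (Lower bound for DMPI).** *For every $k\ge2$ there are constants $c_k>0$ and $H_k$ with the following property. Let $H\ge H_k$, $\beta>0$ and $0<\varepsilon\le1/(4k)$. There is an environment with $H$ layers, each of at most $9k-8$ states, in which DMPI has $\operatorname{err}_t(s)>\varepsilon$ at a state $s$ of the top layer for all*
$$t\ \le\ c_k\,k^H\,\frac{1+1/\beta}{\varepsilon}.$$
*Every reward matrix of this environment is diagonal, with $O_s\preceq0$ and $(O_s)_{11}=0$.*

The last sentence says that always playing $\mathbf e_1$ is optimal, and that $V^\star=0$. The optimal policy is therefore classical, and it can be read off from the immediate rewards. If the off-diagonal entries of the transition matrices are deleted, DMPI obeys the polynomial bound of Proposition 3.4.

To discount by $\gamma$, replace $V^\rho(s')$ by $\gamma V^\rho(s')$ in (1) and allow any number of layers. For ordinary discounted MDPs, $O(1/\varepsilon)$ iterations suffice at fixed $k$, $\gamma$ and $\beta$ [1].

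**Corollary 4.2 (Discounted environments).** *For every $k\ge2$ there is $\gamma_k<1$ with the following property. Let $\gamma_k\le\gamma<1$, $\beta>0$ and $0<\varepsilon\le1/(4k)$. In some $\gamma$-discounted environment, DMPI has error above $\varepsilon$ at some state for all*
$$t\ \le\ \tfrac12(1+1/\beta)\,(4k\varepsilon)^{-\log k/\log(1/\gamma)}.$$

### 4.2 Clocks

Each layer of the construction serves as a clock for the layer above it. Its states keep an error of about $\Delta$ until about iteration $n$. Then their errors drop to nearly zero, one after another.

Fix $\beta$, and put $W=9k-8$. Let $\delta_0>0$ be a sufficiently small constant that depends only on $k$.

**Definition 4.3 (Clock).** A triple $(\Delta,n,\delta)$ with $n$ an integer is *admissible* if
$$0<\Delta\le1/k,\qquad0<\delta\le\delta_0,\qquad\delta^3n\ge1,\qquad\delta^5\beta\Delta n\ge2.$$
Put $w=\lceil\delta^3n\rceil$ and $t_j=n+2jw$. States $s_1,\dots,s_W$ in one layer, all with optimal value zero, form a *$(\Delta,n,\delta)$-clock* if the triple is admissible and $G_j(t)=\operatorname{err}_t(s_j)/\Delta$ satisfies the following conditions under DMPI.

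- **(C1)** $|G_j(t)-G_1(t)|\le\sqrt\delta$ for $0\le t\le n$.
- **(C2)** $|G_j(t)-1|\le\delta^2$ for $n\le t\le t_j$.
- **(C3)** $G_j(t)\le\delta^2e^{-(t-t_j-w)/w}$ for $t\ge t_j+w$.

Each $G_j$ is non-negative and nonincreasing, by Lemma 3.1. The first clock needs no coherence.

**Lemma 4.4 (The first clock).** *There is $L=L(k)$ such that, for every $\beta>0$ and $0<\Delta\le1/k$, some diagonal environment with $L+1$ layers has a $(\Delta,n,\delta_0)$-clock as its top layer, with $n\ge(1+1/\beta)/\Delta$. Each lower layer has one state, and all rewards have the form stated in Theorem 4.1.*

### 4.3 A state that multiplies the delay

Given a $(\Delta,n,\delta)$-clock, put
$$N=\operatorname{diag}(0,1,\dots,k-1),\qquad\kappa=1-8(k-1)\delta,\qquad\lambda=\kappa+2\delta<1.$$
For $1\le i<k$ and $0\le m\le8$, let $Z_{i,m}$ be the $k\times k$ matrix that vanishes outside the coordinates $i,i+1$ and has there the block
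$$\begin{pmatrix}\cos(m\pi/4)&\sin(m\pi/4)\\ \sin(m\pi/4)&-\cos(m\pi/4)\end{pmatrix}.$$
These matrices form a closed octagon, with $Z_{i,8}=Z_{i,0}$. Each side has norm $2\sin(\pi/8)<0.77$.

**Definition 4.5 (Ladder state).** Let $\theta\in[0,1]^{k-1}$. *Rung $i$* is the matrix $\kappa\,\mathbf e_i\mathbf e_i^\top$. *Loop $i$* is the list of eight matrices
$$\delta\big(I+\theta_i(Z_{i,m}-Z_{i,m-1})\big),\qquad m=1,\dots,8.$$
Let $M_1,\dots,M_W$ be these matrices in the order
$$\text{rung }k,\ \ \text{loop }k-1,\ \ \text{rung }k-1,\ \ \dots,\ \ \text{loop }1,\ \ \text{rung }1.$$
The *ladder state* $s(\theta)$ has reward matrix $-\lambda\Delta N$, and its transition matrix to $s_j$ is $M_j$.

The $M_j$ are positive semidefinite and sum to $I$, so this is a valid state. It is convenient to run its iterates in continuous time. Put $b=\beta\Delta/2$, extend each $G_j$ by $G_j(\tau)=G_j(\lfloor\tau\rfloor)$, and define
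$$B(\tau)=-\lambda N-\sum_jG_j(\tau)M_j,\qquad\dot\Phi=bB\Phi,\qquad\Phi(0)=I.\tag{2}$$
At integer times, $\Delta B(t)$ is the value operator of $s(\theta)$, and $\rho(t)=\Phi(t)\Phi(t)^\top/\|\Phi(t)\|_F^2$ is exactly its DMPI iterate. No small-step approximation is involved.

The idea is as follows. Until time $n$, the matrix $B$ is close to $-N$ plus a multiple of $I$. So row $k$ of $\Phi$ falls behind row $1$ by a factor of about $e^{-b(k-1)n}$. The clock then raises the values of the actions one at a time, starting from the worst. Each raise but the last brings two neighboring actions almost to a tie. The loop that follows lets them exchange their accumulated weights. After $k-1$ exchanges, the best action holds the weight of the worst one.

**Proposition 4.6 (Exact exchange).** *For every real $T\ge1.2n$ there is $\theta\in[0,1]^{k-1}$ such that $\Phi(T)^\top\mathbf e_1$ is a multiple of $\mathbf e_k$.*

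The reason is topological. Going once around the full octagon reverses the sign of an eigenvector. So the $i$-th leading principal minor of $\Phi(T)$ is positive at $\theta_i=0$ and negative at $\theta_i=1$. Some $\theta$ then makes the first $k-1$ of these minors vanish together.

After the exchange, action $1$ gains on its nearest rival at rate about $b$. It needs about $(k-1)n$ further iterations to recover.

**Proposition 4.7 (Delay amplification).** *Given a $(\Delta,n,\delta)$-clock, there are $W$ ladder states over it that form a $(\Delta',n',\delta')$-clock, where*
$$\Delta'=\lambda\Delta,\qquad n'=\lceil(k-\delta^{1/3})n\rceil,\qquad\delta'=0.9\,\delta.$$

The losses in $\Delta'$ and $n'$ shrink geometrically from layer to layer. Their total effect is a constant factor, which is why the base in Theorem 4.1 is exactly $k$.

## 5 Related work

The model, the algorithm and the one-state monotonicity theorem are due to Ho [11]. Our results contradict none of the theorems there. They show how far that monotonicity can be turned into a rate.

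For ordinary MDPs, the $1/t$ rate of natural policy gradient is due to Agarwal, Kakade, Lee and Mahajan [1], building on [8]. Barua and Khodadadian give finite-horizon upper bounds [3] and matching polynomial lower bounds [4]. Proposition 3.4 combines the argument of [1] with the potential function of matrix exponentiated gradient [2, 16]. Exponential lower bounds are known for other algorithms, including plain softmax policy gradient [13] and Howard's policy iteration [17]. Neither applies here. DMPI is polynomial on ordinary MDPs, and Howard's method solves an $H$-layer environment in $H$ iterations.

The flow (2) is the continuous-time form of Oja's algorithm. Garber [9] bounds the regret of that algorithm when its inputs share eigenvectors. The closest negative result is [14], which obtains linear regret by cycling through non-commuting matrices. DMPI cannot produce such a sequence, since its value operators increase and converge. They also cannot be chosen freely, because the algorithm generates them itself in the lower layers. Our lower bound works under both restrictions. Sutter, Berta and Tomamichel [15] compare general products of exponentials with the exponential of the sum, at the price of averaging over complex exponents. Lemma 3.2 concerns the real product itself.

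Two ideas in our construction come from other fields. The sign change of a real eigenvector around a degeneracy is the geometric phase of Herzberg and Longuet-Higgins [10] and Berry [5]. Exchanging two growth directions while neither dominates the other is a standard device in the theory of Lyapunov exponents [6]. Exterior powers are used as in [7].

## 6 Limitations

Three points restrict the scope of the lower bound. First, it is a worst-case result in exact arithmetic. The parameters $\theta$ come from an existence theorem, and they are tuned to $\beta$ and to the initial policy. We do not bound the precision they need, and we expect it to be very high. The result rules out a polynomial guarantee in terms of $k$, $H$, $1/\beta$, $1/\varepsilon$ and the number of states. It says nothing about typical or randomly perturbed environments.

Second, we have not optimized $c_k$, $H_k$ or $\gamma_k$. The finite-horizon bounds match in $H$, $\beta$ and $\varepsilon$ for each fixed $k$. We do not claim that the discounted exponent is sharp.

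Third, the step size is constant, as in [11]. We do not treat step-size schedules or the factor-gradient algorithm of that paper.

## 7 Conclusion

We asked whether the matrix softmax map keeps the convergence rate of softmax policy iteration. It does not. Each layer can multiply the accumulated error by $k$, and this is the worst that can happen. The relative-entropy update avoids the loss because it adds the value operators before exponentiating. In multi-step environments with blended actions, it is the update that retains the classical guarantee.

## Overview of the Appendix

Appendix A proves the upper bounds. Appendix B proves the lower bound. It starts with two tools and the first clock, then analyzes the ladder state, and ends by stacking the layers.

## A Proofs for Section 3

Let $A$ be symmetric, let $\rho$ be a density matrix, and let $\rho^+\propto e^{A/2}\rho e^{A/2}$ have trace one. The function $f(u)=\log\operatorname{Tr}(\rho e^{uA})$ is a cumulant generating function, so it is convex with $f(0)=0$. The inequalities $f'(0)\le f(1)\le f'(1)$ read
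$$\operatorname{Tr}(\rho A)\le\log\operatorname{Tr}(\rho e^A)\le\operatorname{Tr}(\rho^+A).\tag{3}$$
This is a form of [11, Theorem B.8].

For the relative-entropy update, $\rho_s^t=\exp(\beta\sum_{u<t}O^u_s)/Y_t$ for a normalizer $Y_t$, with $Y_0=k$. Matrix relative entropy is non-negative, by Klein's inequality. Applying this to $\rho^t_s$ and $\rho_s^{t+1}$ in both orders gives
$$\beta\operatorname{Tr}(\rho_s^tO_s^t)\le\log(Y_{t+1}/Y_t)\le\beta\operatorname{Tr}(\rho_s^{t+1}O_s^t).\tag{4}$$
For DMPI, put $Y_t=\|e^{\beta O_s^{t-1}/2}\cdots e^{\beta O_s^0/2}\|_F^2$ instead. Then $Y_0=k$ and $Y_{t+1}/Y_t=\operatorname{Tr}(\rho_s^te^{\beta O_s^t})$. So (4) holds again, by (3).

**Proof of Lemma 3.1.** Use induction on the layer. The values of the successors are nondecreasing and at most optimal. Since $M_{s'}(s)\succeq0$, we get $O^t_s\preceq O^{t+1}_s\preceq O^\star_s$. By (4),
$$V^{t+1}(s)\ge\operatorname{Tr}(\rho_s^{t+1}O^t_s)\ge V^t(s).\qquad\square$$

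Summing (4) now gives, for both updates,
$$\log Y_T\le\log k+\beta\sum_{t=1}^TV^t(s).\tag{5}$$

**Proof of Lemma 3.2.** We apply the softmax map to the reversed sequence. Let $\mathbf x$ be a top unit eigenvector of $A$. Put $\sigma_T=\mathbf x\mathbf x^\top$ and $A_T=A$. For $t<T$, let $\sigma_t\propto e^{A_t/2}\sigma_{t+1}e^{A_t/2}$ have trace one.

Since $\sigma_{t+1}\preceq I$ and $A_{t+1}-A_t\succeq0$, inequality (3) gives
$$\operatorname{Tr}(\sigma_tA_t)\ge\operatorname{Tr}(\sigma_{t+1}A_t)\ge\operatorname{Tr}(\sigma_{t+1}A_{t+1})-\operatorname{Tr}(A_{t+1}-A_t).$$
By downward induction, $\operatorname{Tr}(\sigma_{t+1}A_t)\ge\lambda_{\max}(A)-\operatorname{Tr}(A-A_t)$. Using (3) once more,
$$\log\|\Phi\|_F^2\ge\log\|\Phi^\top\mathbf x\|^2=\sum_{t<T}\log\operatorname{Tr}(\sigma_{t+1}e^{A_t})\ge\sum_{t<T}\operatorname{Tr}(\sigma_{t+1}A_t).\qquad\square$$

**Proof of Theorem 3.3.** Let $R_h$ be the largest value of $\sum_{t\ge0}\operatorname{err}_t(s)$ in layer $h$, with $R_0=0$. Apply Lemma 3.2 to $A_t=\beta O^t_s$ and $A=\beta O_s^\star$, and compare with (5). For $s$ in layer $h$ this gives
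$$\sum_{t=1}^T\operatorname{err}_t(s)\le\frac{\log k}\beta+\sum_{s'}\operatorname{Tr}M_{s'}(s)\sum_{t<T}\operatorname{err}_t(s')\le\frac{\log k}{\beta}+kR_{h-1}.$$
Also $\operatorname{err}_0(s)\le2h$. So $R_h\le2h+\beta^{-1}\log k+kR_{h-1}$. The bound on the sum follows from $\sum_{h\ge1}hk^{1-h}\le4$ and $\sum_{h\ge1}k^{1-h}\le2$. The bound at time $t$ follows because errors are nonincreasing. $\square$

**Proof of Proposition 3.4.** Let $\mathbf x$ be a top unit eigenvector of $O^\star_s$. For this update, $\log Y_T\ge\beta\sum_{t<T}\mathbf x^\top O^t_s\mathbf x$. So the previous proof applies with $\mathbf x^\top M_{s'}(s)\mathbf x$ in place of $\operatorname{Tr}M_{s'}(s)$. These weights sum to one. Hence $R_h\le2h+\beta^{-1}\log k+R_{h-1}$, which gives the claim. $\square$

## B Proofs for Section 4

Constants in $O(\cdot)$ depend only on $k$. We take $\delta_0$ small enough for the finitely many inequalities below that require it. For an admissible triple, with $b=\beta\Delta/2$, we have
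$$w\le2\delta^3n,\qquad bw\ge\delta^{-2},\qquad bn\ge\delta^{-5},\qquad t_{W+1}\le1.1n.$$

### B.1 Two tools

The first tool is the Poincaré–Miranda theorem [12]. *Let $f:[0,1]^d\to\mathbb R^d$ be continuous. Suppose that, for each $i$, $f_i\ge0$ on the face $\theta_i=0$ and $f_i\le0$ on the face $\theta_i=1$. Then $f$ has a zero.*

The second is a standard invariant-cone estimate. Let $\Pi$ be an orthogonal projector. A symmetric matrix $D$ *has gap $g>0$ at $\Pi$* if it commutes with $\Pi$, and its eigenvalues on the range of $\Pi$ exceed those on the kernel by at least $g$. The *angle* of a nonzero vector or matrix $X$ to $\Pi$ is the number $\varphi\in[0,\pi/2]$ with $\cos\varphi=\|\Pi X\|_F/\|X\|_F$.

**Lemma B.1 (Angle estimate).** *Let $\dot X=b(D+E)X$, where $D$ and $E$ are symmetric and piecewise constant, and $D$ has gap $g$ at $\Pi$. The gap may vary from piece to piece. On each piece, whenever $0<\varphi<\pi/2$,*
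$$\dot\varphi\le b\big(-g\sin\varphi\cos\varphi+\|E\|\big).\tag{6}$$
*In particular, the condition $\varphi\le\varphi_0$ is preserved as long as $\|E\|<g\sin\varphi_0\cos\varphi_0$.*

**Proof.** Put $p=\|\Pi X\|_F$ and $q=\|(I-\Pi)X\|_F$. Then $\dot\varphi=(p\dot q-q\dot p)/(p^2+q^2)$. The contribution of $D$ to the numerator is at most $-bgpq$. The contribution of $E$ is $b\langle EX,U\rangle$, where $U=\frac pq(I-\Pi)X-\frac qp\Pi X$. Since $\|U\|_F^2=\|X\|_F^2=p^2+q^2$, we get (6). Under the last hypothesis, $\dot\varphi<0$ whenever $\varphi=\varphi_0$. $\square$

If $X$ is a vector, $\Pi$ has rank one and $\varphi$ stays below $\pi/2$, the component of $X$ along $\Pi$ keeps its sign. So the lemma also preserves closeness to a given unit vector, and not only to its line.

### B.2 The first clock

**Proof of Lemma 4.4.** Write $\delta=\delta_0$. Choose an integer $L\ge16\delta^{-5}$ so large that
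$$kye^{-y/8}\le\delta^3\quad\text{for all }y\ge L.\tag{7}$$

*A source of error.* Layers $1,\dots,L$ form a chain. Each state has reward matrix $-(I-\mathbf e_1\mathbf e_1^\top)$ and moves down the chain whatever the action. The error at the top of the chain is
$$g(t)=\frac{L(k-1)}{e^{\beta t}+k-1},\qquad\text{so}\qquad\tfrac L2e^{-\beta t}\le g(t)\le Lke^{-\beta t}.$$
Put $S(t)=\sum_{u<t}g(u)$ and $R=S(\infty)$. Since $1-e^{-\beta}\le\min(1,\beta)$, we have $R\ge\frac L4(1+1/\beta)$.

Let $n=\lceil R/\Delta\rceil$. Then $(\Delta,n,\delta)$ is admissible and $n\ge(1+1/\beta)/\Delta$. Also $\beta n\ge y/4$ for $y=L(1+\beta)/\Delta$. By (7) and $\beta/(1-e^{-\beta})\le1+\beta$, every $t\ge n$ satisfies
$$g(t)\le\delta^3\Delta e^{-\beta t/2},\qquad0\le\beta(R-S(t))\le1.\tag{8}$$

*The clock states.* Put $T_j=t_j+w/2$ and $\Delta_j=R/T_j$. Then $\Delta(1-O(\delta^3))\le\Delta_j\le\Delta$. State $s_j$ has reward matrix $-\Delta_j(I-\mathbf e_1\mathbf e_1^\top)$. Its transition matrices are $\mathbf e_1\mathbf e_1^\top$ to the top of the chain and $I-\mathbf e_1\mathbf e_1^\top$ to the terminal state.

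The value operator of $s_j$ is $\operatorname{diag}(-g(t),-\Delta_j,\dots,-\Delta_j)$. So the probability $p_j$ of action $1$ at iteration $t$ satisfies
$$\log\frac{p_j}{1-p_j}=\beta(\Delta_jt-S(t))-\log(k-1),\qquad\Delta G_j(t)=p_jg(t)+(1-p_j)\Delta_j.\tag{9}$$

*Conditions (C2) and (C3).* For $t\ge n$, the log-odds equal $\beta\Delta_j(t-T_j)+O(1)$ by (8), and $\beta\Delta_j\ge b$. For $n\le t\le t_j$ we get $p_j=O(e^{-bw/2})=O(\delta^3)$. Hence $G_j(t)=1+O(\delta^3)$, which gives (C2). For $t\ge t_j+w$ we get
$$1-p_j=O(e^{-b(t-T_j)})=O(\delta^3)\,e^{-(t-T_j)/w}.$$
Together with (8) and $\beta/2\ge b\ge1/w$, this gives (C3).

*Condition (C1).* Fix $t\le n$. If $g(t)\le\Delta$, then $1\ge G_j(t)\ge G_j(n)\ge1-\delta^2$ for all $j$, and we are done.

Otherwise, view $p_j$ and $\Delta G_j(t)$ in (9) as functions $p(a)$ and $F(a)$ of $a=\Delta_j\le\Delta$. Put $z=\beta t(g(t)-a)\ge0$. Then $F'(a)=(1-p)(1+pz)$. Since $S(t)\ge tg(t)$, we have $p\le e^{-z}$. So $0\le F'\le2$, and $|G_j(t)-G_1(t)|=O(\delta^3)$. $\square$

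### B.3 The value operator of a ladder state

We record what (C1)–(C3) say about $B(\tau)$. We repeatedly use $\|\sum_ja_jM_j\|\le\max_j|a_j|$, which holds because the $M_j$ are positive semidefinite and sum to $I$. Let $\Pi_i$ project onto the first $i$ coordinates.

*Early times.* By (C1),
$$\|B+\lambda N+G_1I\|\le\sqrt\delta\qquad(0\le\tau\le n).\tag{10}$$

*Late times.* By (C3) and $e^{-0.1n/w}\le\delta$,
$$\|B+\lambda N\|\le\eta(\tau):=\delta^3e^{-(\tau-1.2n)/w}\qquad(\tau\ge1.2n).\tag{11}$$

*All times after $n$.* Define $u_j(\tau)$ to be $0$ before $t_j$, to be $\max(1-G_j(\tau),0)$ on $[t_j,t_j+w)$, and to be $1$ afterwards. For $\tau\ge n$ we have $|1-G_j-u_j|\le\delta^2$. Hence
$$\|B-\bar B\|\le\delta^2,\qquad\text{where }\bar B=-\lambda N-I+\sum_ju_jM_j.\tag{12}$$

Let $\mathcal I_i$ be the union of the eight intervals $[t_j,t_{j+1})$ whose indices belong to loop $i$. These sets occur in the order $\mathcal I_{k-1},\dots,\mathcal I_1$, and a rung interval separates any two of them. For $0\le i\le k$, put
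$$P_i=-\lambda N+\kappa\sum_{l>i}\mathbf e_l\mathbf e_l^\top.$$
Consecutive diagonal entries of $P_i$ drop by $\lambda$. The one exception, for $0<i<k$, is the drop from entry $i$ to entry $i+1$, which is $\lambda-\kappa=2\delta$.

A completed loop contributes $8\delta I$ to $\bar B$. So, up to a multiple of $I$, there are two cases.

- Outside all the sets $\mathcal I_l$, the matrix $\bar B$ is a convex combination of two of the $P_i$. It has gap $2\delta$ at each of $\Pi_1,\dots,\Pi_{k-1}$.
- On $\mathcal I_l$, it equals $P_l+\delta\theta_l(Z-Z_{l,0})$, with $Z$ on the octagon. The second term has norm at most $2\delta$ and lives on coordinates $l,l+1$. So $\bar B$ has gap $\lambda-2\delta\ge2\delta$ at $\Pi_i$ for every $i\ne l$.

Together with (10) and (12), this proves the following fact for $1\le i<k$ and every $\theta$.

**(G)** At every time $\tau\notin\mathcal I_i$, we can write $B=D+E$, where $D$ has some gap $g$ at $\Pi_i$ and $\|E\|\le2\sqrt\delta\,g$. If $\theta_i=0$, this also holds on $\mathcal I_i$.

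### B.4 The exact exchange

**Proof of Proposition 4.6.** For $1\le i<k$, let $f_i(\theta)$ be the leading principal $i\times i$ minor of $\Phi(T)$. The $G_j$ do not depend on $\theta$, so $f_i$ is continuous.

*Step 1, exterior powers.* For symmetric $A$, define $A^{[i]}$ on $\bigwedge^i\mathbb R^k$ by
$$A^{[i]}(\mathbf x_1\wedge\dots\wedge\mathbf x_i)=\sum_l\mathbf x_1\wedge\dots\wedge A\mathbf x_l\wedge\dots\wedge\mathbf x_i.$$
This operator is symmetric and linear in $A$. Its eigenvalues are the sums of $i$ eigenvalues of $A$ with distinct indices. In particular $\|A^{[i]}\|\le k\|A\|$. If $D$ has gap $g$ at a projector of rank $i$, then $D^{[i]}$ has gap $g$ at the line spanned by the wedge of a basis of its range.

Put $\omega=\mathbf e_1\wedge\dots\wedge\mathbf e_i$ and $\xi(\tau)=\Phi(\tau)\mathbf e_1\wedge\dots\wedge\Phi(\tau)\mathbf e_i$. Then
$$\dot\xi=bB^{[i]}\xi,\qquad\xi(0)=\omega,\qquad f_i(\theta)=\langle\omega,\xi(T)\rangle.$$
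We have $2k\sqrt\delta<0.35<\sin\frac\pi8\cos\frac\pi8$. So whenever (G) applies, Lemma B.1 preserves the property that $\xi$ is within angle $\pi/8$ of $\omega$. It does the same for $-\omega$. In particular, $f_i>0$ when $\theta_i=0$.

*Step 2, the sign change.* Let $\theta_i=1$, with the other parameters arbitrary. For $0\le m\le8$, put
$$D_m=P_i+\delta(Z_{i,m}-Z_{i,0}),\qquad\omega_m=\mathbf e_1\wedge\dots\wedge\mathbf e_{i-1}\wedge\Big(\cos\frac{m\pi}8\,\mathbf e_i+\sin\frac{m\pi}8\,\mathbf e_{i+1}\Big).$$
On coordinates $i,i+1$, the matrix $P_i$ is a multiple of the identity plus $\delta Z_{i,0}$. So $D_m$ is $P_i$ conjugated by a rotation of that plane through $m\pi/8$. Hence $D_m^{[i]}$ has gap $2\delta$ at $\omega_m$. Consecutive vectors $\omega_m$ make an angle $\pi/8$. Also $\omega_0=\omega$ and $\omega_8=-\omega$.

Let $[t_j,t_{j+1})$ be the $m$-th interval of $\mathcal I_i$. Suppose that $\xi(t_j)$ is within $\pi/8$ of $\omega_{m-1}$, which holds for $m=1$ by Step 1. Then its angle $\varphi$ to $\omega_m$ is at most $\pi/4$. We ignore multiples of $I$, since they do not affect angles.

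On the first half of the interval, $\bar B-D_m=-\delta(1-u_j)(Z_{i,m}-Z_{i,m-1})$. Apart from zeros, this matrix has just two eigenvalues $\pm a$, with $0\le a\le0.77\delta$. Therefore
$$\|(B-D_m)^{[i]}\|\le0.77\delta+k\delta^2<2\delta\sin\tfrac\pi4\cos\tfrac\pi4.$$
So $\varphi\le\pi/4$ is preserved.

On the second half, $\|(B-D_m)^{[i]}\|\le k\delta^2$. By (6), $\dot\varphi\le-b\delta/2$ whenever $\pi/8\le\varphi\le\pi/4$. This half has length $w$, and $b\delta w/2\ge1/(2\delta)>\pi/8$. So $\xi(t_{j+1})$ is within $\pi/8$ of $\omega_m$.

After eight intervals, $\xi$ is within $\pi/8$ of $-\omega$. By Step 1 it stays there. So $f_i<0$ when $\theta_i=1$. The Poincaré–Miranda theorem now gives a $\theta$ with $f_1=\dots=f_{k-1}=0$. Fix this $\theta$.

*Step 3, a rank condition.* Let $2\le i<k$. We claim that the top-left $i\times(i-1)$ block of $\Phi(T)$ has rank $i-1$.

Let $\sigma$ be the right endpoint of $\mathcal I_i$, and put $\Psi=\Phi(T)\Phi(\sigma)^{-1}$. Take any nonzero $\mathbf x$ in the range of $\Pi_{i-1}$. The interval $[0,\sigma]$ avoids $\mathcal I_{i-1}$. By (G) and Lemma B.1, the vector $\Phi(\sigma)\mathbf x$ is within $\pi/8$ of $\mathbf z=\Pi_{i-1}\Phi(\sigma)\mathbf x$.

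The matrix $\Psi^\top$ is the flow of the same matrices $bB(\tau)$ over $[\sigma,T]$, taken in reverse order. This interval avoids $\mathcal I_i$. So for every nonzero $\mathbf y$ in the range of $\Pi_i$, the vector $\Psi^\top\mathbf y$ is within $\pi/8$ of $\Pi_i\Psi^\top\mathbf y$. In particular, $\mathbf y\mapsto\Pi_i\Psi^\top\mathbf y$ is injective on that range, and hence onto it.

Choose $\mathbf y$ in that range with $\Pi_i\Psi^\top\mathbf y=\mathbf z$. Both $\Psi^\top\mathbf y$ and $\Phi(\sigma)\mathbf x$ are within $\pi/8$ of $\mathbf z$. So $\mathbf y^\top\Phi(T)\mathbf x>0$, and $\Pi_i\Phi(T)\mathbf x\ne0$. This proves the claim.

*Step 4, the first row.* We have $\Phi(T)_{11}=f_1=0$. Suppose that the first $i-1$ entries of the first row vanish, where $2\le i<k$. By Step 3, the block with rows $2,\dots,i$ and columns $1,\dots,i-1$ is invertible. Expanding $f_i=0$ along the first row then gives $\Phi(T)_{1i}=0$. By induction, only the last entry of the first row can be nonzero. $\square$

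### B.5 Delay amplification

**Proof of Proposition 4.7.** We have $n'\ge1.9n$, and $1.9\cdot0.9^3>1.9\cdot0.9^5>1.12$. Since $\lambda\ge0.95$, the new triple is admissible. Let $w'$ and $t_j'$ be its window length and switching times. Then $w'\ge w$.

Fix $j\le W$, and put $T=t_j'+w'/2$. Then
$$1.9n\le T\le\big(k-\delta^{1/3}+O(\delta^3)\big)n.\tag{13}$$
We will choose the $j$-th new state so that $\rho(T)_{11}=1/2$.

Put $v(\tau)=\operatorname{Tr}(\rho(\tau)B(\tau))$. This function is nondecreasing, by (3) and because $B$ is nondecreasing in the semidefinite order. It also satisfies $\frac{d}{d\tau}\log\|\Phi\|_F=bv$. A ladder state has optimal value zero, so its error divided by $\Delta'$ is $G'(t)=-v(t)/\lambda$.

*Step 1, early times.* For $\tau\le n$, put
$$A=-\lambda N-G_1I-\sum_{l\text{ a rung index}}(G_l-G_1)M_l.$$
This matrix is diagonal and does not depend on $\theta$. By (C1), $\|B-A\|\le(1-\kappa)\sqrt\delta\le\delta$, and $1/2\le A_{11}-A_{ii}\le k$ for $i\ge2$.

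Let $r_i>0$ be the norm of row $i$ of $\Phi$, and put $x_i=r_i/r_1$. From (2),
$$|\dot r_i-bA_{ii}r_i|\le b\delta\|\Phi\|_F.\tag{14}$$
As long as all $x_l\le2$, this gives $\dot x_i=b(A_{ii}-A_{11})x_i+O(b\delta)$.

Let $\bar x_i$ solve the same equation without the error term, with $\bar x_i(0)=x_i(0)=1$. For $i\ge2$, we have $\bar x_i\le e^{-b\tau/2}$ and
$$|x_i-\bar x_i|\le O(b\delta)\int_0^\tau e^{-b(\tau-u)/2}\,du=O(\delta).$$
So no $x_l$ reaches $2$ on $[0,n]$.

Since $\rho_{ii}=x_i^2/\sum_lx_l^2$, we obtain
$$v(\tau)=\bar v(\tau)+O(\delta)\ \text{ on }[0,n],\qquad v(n)=-1+O(\delta).\tag{15}$$
Here $\bar v=\sum_i\bar x_i^2A_{ii}/\sum_i\bar x_i^2$ does not depend on $\theta$. The second estimate uses $A_{11}(n)=-1+O(\delta^2)$, which follows from (C2).

Put $J=b\int_0^nG_1$. By (14), $\log r_1(n)\ge-J-O(\sqrt\delta)\,bn$. After time $n$ we have $v\ge v(n)$. So for every $\theta$,
$$\log\|\Phi(T)\|_F\ge-J-b(T-n)-O(\sqrt\delta)\,bn.\tag{16}$$

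*Step 2, one parameter that is too slow.* Take $\theta$ from Proposition 4.6, so that $\Phi(T)^\top\mathbf e_1=c\,\mathbf e_k$. The vector $X(\tau)=\Phi(\tau)^{-\top}\mathbf e_k$ satisfies $\dot X=-bBX$.

By (10), on $[0,n]$ the matrix $-B$ is within $\sqrt\delta$ of $\lambda N+G_1I$, which has gap $\lambda$ at $\mathbf e_k\mathbf e_k^\top$. By Lemma B.1, $X$ stays within angle $2\sqrt\delta$ of $\mathbf e_k$. Hence $\frac d{d\tau}\log\|X\|\ge b(k-1+G_1-O(\sqrt\delta))$, and
$$\log\|X(n)\|\ge J+b(k-1)n-O(\sqrt\delta)\,bn.$$

We also have $cX(n)=(\Phi(T)\Phi(n)^{-1})^\top\mathbf e_1$. This vector has norm at most one, because $B\preceq0$. So $|c|\le1/\|X(n)\|$. Combining this with (16) and (13),
$$\tfrac12\log\rho(T)_{11}=\log|c|-\log\|\Phi(T)\|_F\le b(T-kn)+O(\sqrt\delta)\,bn\le-\tfrac12\delta^{1/3}bn\le-1.$$
So $\rho(T)_{11}<1/2$.

*Step 3, one parameter that is too fast.* At $\theta=0$, the matrices $B$ and $\Phi$ are diagonal. By (G) with $i=1$, the entry $B_{11}$ is always the largest. So $x_i(T)\le x_i(n)=O(\delta)$ for $i\ge2$, and $\rho(T)_{11}>1/2$.

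By continuity, some $\theta\in[0,1]^{k-1}$ has $\rho(T)_{11}=1/2$. We take this $s(\theta)$ as the $j$-th new state. It remains to check the clock conditions.

*Step 4, condition (C3).* By (11), for integers $t\ge1.2n$,
$$G'(t)=\operatorname{Tr}(\rho(t)N)+O(\eta(t)).\tag{17}$$
Let $\varphi$ be the angle of $\Phi$ to $\Pi_1$. Then $\rho_{11}=\cos^2\varphi$ and $\varphi(T)=\pi/4$. We apply Lemma B.1 with $D=-\lambda N$. Note that $\lambda\sin\varphi\cos\varphi\ge\varphi/3$ on $[0,\pi/3]$.

After time $T$, the angle stays at most $\pi/4$. Wherever it is positive,
$$\dot\varphi\le b\big(-\varphi/3+\delta^3e^{-(\tau-T)/w}\big).$$
Since $b/6\ge1/w$, integration gives
$$\varphi(\tau)\le e^{-b(\tau-T)/3}+6\delta^3e^{-(\tau-T)/w}.$$
For $\tau\ge t_j'+w'$ we have $\tau-T\ge w/2$. The first term is then at most $e^{-bw/12}e^{-(\tau-T)/w}$, and $e^{-bw/12}\le\delta^3$.

Since $\operatorname{Tr}(\rho N)\le k\varphi^2$, equation (17) gives $G'(t)=O(\delta^3)e^{-(t-T)/w}$ for $t\ge t_j'+w'$. This implies (C3) for the new triple, because $w'\ge w$ and $T\le t_j'+w'$.

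*Step 5, condition (C2).* Put $\psi=\pi/2-\varphi$, and run time backward from $T$ to $t_j'\ge1.2n$. The derivative of $\psi$ in reversed time is $\dot\varphi$. By (6) it is at most $b(-\lambda\sin\psi\cos\psi+\delta^3)$. So $\psi$ stays at most $\pi/4$, and
$$\psi(t_j')\le e^{-bw'/6}+3\delta^3=O(\delta^3).$$
Since $\operatorname{Tr}(\rho N)\ge1-\rho_{11}=1-\sin^2\psi$, we get $G'(t_j')\ge1-O(\delta^3)$.

For the other direction, let $\chi$ be the angle of $\Phi$ to $\Pi_2$. If $k=2$, it is zero. Otherwise, use $B\preceq-\lambda N$, monotonicity of $v$, and (15). At time $1.2n$ they give
$$2\sin^2\chi\le\operatorname{Tr}(\rho N)\le-v/\lambda\le1+O(\delta).$$
So $\chi(1.2n)\le\pi/3$. Lemma B.1 preserves this bound and gives $\dot\chi\le b(-\chi/3+\delta^3)$ wherever $\chi>0$. Hence
$$\chi(n')\le\tfrac\pi3e^{-0.7bn/3}+3\delta^3=O(\delta^3).$$
Since $\operatorname{Tr}(\rho N)\le1+k\sin^2\chi$, we get $G'(n')\le1+O(\delta^3)$. The function $G'$ is nonincreasing. So $G'=1+O(\delta^3)$ on $[n',t_j']$, which implies (C2).

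*Step 6, condition (C1).* For $t\le n$, equation (15) shows that every new state has $G'(t)=-\bar v(t)/\lambda+O(\delta)$. For $n\le t\le n'$, monotonicity gives
$$1-O(\delta^3)\le G'(t)\le G'(n)=1+O(\delta).$$
So on $[0,n']$, the functions $G'$ of any two new states differ by $O(\delta)$. This is at most $\sqrt{\delta'}$. $\square$

### B.6 Stacking the layers

**Proof of Theorem 4.1.** Put $\delta_m=0.9^m\delta_0$. At this level, $\lambda=1-(8k-10)\delta_m$. For small $\delta_0$,
$$\prod_{m\ge0}\big(1-(8k-10)\delta_m\big)\ge\tfrac12,\qquad\prod_{m\ge0}\big(1-\delta_m^{1/3}/k\big)\ge\tfrac12.\tag{18}$$
Apply Lemma 4.4 with $\Delta=4\varepsilon$. Then apply Proposition 4.7 a total of $m=H-L-1$ times. By (18), the top layer is a $(\Delta_m,n_m,\delta_m)$-clock with
$$\Delta_m\ge2\varepsilon,\qquad n_m\ge k^{H-L-1}\,\frac{1+1/\beta}{8\varepsilon}.$$
By (C2) and monotonicity, each of its states has error at least $(1-\delta_m^2)\Delta_m>\varepsilon$ for all $t\le n_m$. All rewards have the stated form, and each layer has at most $W$ states. So we may take $H_k=L+1$ and $c_k=k^{-L-1}/8$. $\square$

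**Proof of Corollary 4.2.** Lemma 3.1 holds with the same proof. In Definition 4.3, put $G_j(t)=\gamma\operatorname{err}_t(s_j)/\Delta$. The value operator of a ladder state is then still $\Delta B$, with $B$ as in (2). With $\Delta'=\gamma\lambda\Delta$, we still have $G'=-v/\lambda$. So the proof of Proposition 4.7 is unchanged, except for the admissibility of the new triple. That holds for $\gamma\ge0.95$, since then $1.12\,\gamma\lambda\ge1$.

For the first clock, use a chain of length $2L$. The clock states now see the function $g$ of Appendix B.2 with $L$ replaced by $\sum_{l=1}^{2L}\gamma^l$. Choose $\gamma_k\in[0.95,1)$ so that this sum is at least $L$. The proof of Lemma 4.4 works with any real number at least $L$ in that place. With $\Delta=1/k$, it gives a $(\gamma/k,n,\delta_0)$-clock in the new normalization, where $n\ge k(1+1/\beta)$. This triple is admissible because $L\ge16\delta_0^{-5}$ leaves a factor of two to spare.

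Now add $m=\lfloor\log(1/(4k\varepsilon))/\log(1/\gamma)\rfloor$ ladder layers. By (18), the top states have error at least $(1-\delta_0^2)\gamma^m/(2k)>\varepsilon$ until iteration $\frac12k^{m+1}(1+1/\beta)$. Finally, $k^{m+1}\ge(4k\varepsilon)^{-\log k/\log(1/\gamma)}$. $\square$
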